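# One-Sided Bias of MEC-Cox: Concavity of the Weighted Cox Score and the Direction of Propensity-Score Error

Claude

*Autonomous unpublished manuscript*

## Abstract

MEC-Cox estimates a marginal hazard ratio in an externally controlled trial by calibrating propensity-score weights on prognostic summaries. We ask in which direction it errs when the propensity score is wrong. For the calibration bases that remove all first-order bias, the answer is that it errs in favor of the treatment. Every set of calibrated weights that distorts the control survival curve gives a hazard ratio strictly below the true one, whatever the size of the distortion. With a common censoring distribution, this holds for true hazard ratios up to 3, and 3 is best possible. Under the null hypothesis it also holds whenever trial follow-up is stochastically shorter than external follow-up. The proof rests on an area formula for the population Cox score. The formula also shows that the score is concave in the control survival curve exactly when a factor-two condition on exit rates holds. We derive an expansion of the cross-fitted estimator whose second-order term has a fixed sign, so that Wald inference is liberal for benefit and conservative for harm. We also identify scores for which the error vanishes or is reversed.

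## 1 Introduction

A single-arm trial with a survival endpoint is often analyzed by reweighting an external-control cohort and fitting a weighted Cox model. Lee, Kwon, and Kim (2026) proposed MEC-Cox for this purpose. It adjusts estimated propensity odds by a Bregman projection until a cross-fitted prognostic basis is exactly balanced. They proved consistency when the propensity score is consistently estimated, described an oracle basis, and left the relation to double robustness open.

For a mean, balancing the true outcome regression removes the bias caused by a wrong propensity model (Zhao and Percival, 2017; see Campbell and Remiro-Azócar, 2025, for external controls). However, the Cox score is nonlinear in the weights. Zhang et al. (2026) showed that in randomized trials, where the weights move by order $n^{-1/2}$, balancing is first-order equivalent to the augmentation of Ye, Shao, and Yi (2024). Luo et al. (2023) and Xu et al. (2026) obtained doubly robust hazard-ratio estimators by augmenting the score. Gabriel et al. (2023) showed that a weighted, covariate-adjusted Cox model is not doubly robust in general. These results concern whether a bias vanishes. To our knowledge, the sign of the bias left by calibration has not been studied.

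The sign matters because an externally controlled trial is usually run to support a claim of benefit. One would expect it to depend on how the propensity model is wrong. In this paper, we show that under mild conditions on follow-up it does not, once the first-order bias has been removed. Thus every calibration basis has one of two properties. Either it is sensitive to propensity-score error at first order, or its bias can only favor the treatment. The asymmetry comes from the design of MEC-Cox, in which only the controls are reweighted.

One special case of the underlying concavity is visible in classical rank theory. Without censoring, the Chernoff–Savage (1958) form of the log-rank statistic is $1-\int\log\{(S+S_1)/2\}\,dS_1$, which is concave in the control curve $S$. We determine exactly when concavity holds for a general hazard ratio and source-specific censoring. We then prove the sign result in a larger range, where concavity fails.

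Section 2 defines the limit of MEC-Cox under arbitrary baseline weights. Section 3 determines the direction of the bias, Section 4 treats inference, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Marginal Hazard Ratios under Arbitrary Calibrated Weights

### 2.1 Setting and causal estimand

**Observed data structure.** We observe independent random samples of $n_1$ treated trial patients ($A=1$) and $n_0$ external controls ($A=0$), followed up to a finite time $\tau$. Each subject has covariates $X$, an event time $T$, a censoring time $C$, a counting process $\mathcal N(t)$, and an at-risk process $\mathcal Y(t)$. For cohort $j=0,1$, let $P_j$ be the covariate law and $\mathbb E_j$ the expectation.

**Assumptions.**

- **A1. Consistency and transportability.** External controls experience the control potential event time. Its conditional survival function $S(t\mid x)$ is the same in both cohorts, with a hazard that is uniformly bounded and positive on $(0,\tau]$.
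- **A2. Overlap.** The normalized propensity odds $q=dP_1/dP_0$ are bounded away from zero and infinity.
- **A3. Source-specific censoring.** $C\perp(T,X)\mid A$. In cohort $j$, $C$ has survival function $G_j$ and bounded hazard $c_j$ on $[0,\tau]$.
- **A4. Marginal proportional hazards.** Let $S_*(t)=\mathbb E_1S(t\mid X)$ have hazard $\lambda_0$, and let the treated curve $S_1$ have hazard $\lambda_1$. Then $\lambda_1=r\lambda_0$ for a constant $r>0$.

The parameter of interest is $\theta_0=\log r$, the marginal log-hazard ratio in the treated population. We assume A1–A4 throughout.

### 2.2 Calibrated weights and the population Cox score

A *basis* is a bounded function $h(X)\in\mathbb R^p$ whose first coordinate is 1. Let $\mathcal W(h)$ be the set of weight functions $w(X)$, bounded away from zero and infinity, that satisfy
$$\mathbb E_0(wh)=\mathbb E_1h .$$
A baseline weight in $\mathcal W(h)$ is its own Bregman projection. Hence, for any generator, every member of $\mathcal W(h)$ is the population MEC weight for some propensity model. The weight $w$ produces the control curve
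$$S_w(t)=\mathbb E_0\{w(X)S(t\mid X)\},\qquad S_q=S_* .$$

Let $\mathcal S$ be the convex set of nonincreasing Lipschitz functions $S$ on $[0,\tau]$ with $S(0)=1$ and $0<S(\tau)<1$. For a value $\theta$, put
$$z(t)=e^\theta G_1(t)S_1(t),\qquad u_t(v)=\frac{z(t)}{G_0(t)v+z(t)} .$$
Thus $u_t(v)$ is the risk-set average of $A$ when control survival at time $t$ equals $v$. The population Cox score per trial patient is
$$U(\theta;S)=\int_0^\tau\{1-u_t(S(t))\}G_1S_1\lambda_1\,dt+\int_0^\tau u_t(S(t))\,G_0\,dS(t). \tag{1}$$
It decreases strictly in $\theta$ from a positive to a negative limit, so it has a unique root $\theta(S)$. By A4, $\theta(S_*)=\theta_0$. Theorem 4 below confirms that $\theta(S_w)$ is the limit of MEC-Cox. A bias $\theta(S_w)-\theta_0<0$ makes the treatment look better than it is.

### 2.3 Orthogonal calibration bases

Let $\bar u(t)=u_t(S_*(t))$, evaluated at $\theta_0$. The Lin–Wei (1989) contributions of a trial patient and a control are
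$$\eta^1=\int_0^\tau(1-\bar u)(d\mathcal N-\mathcal Y\lambda_1dt),\qquad \eta^0=-\int_0^\tau\bar u\,(d\mathcal N-\mathcal Y\lambda_0dt).$$
Define
$$m(X)=\mathbb E_0(\eta^0\mid X),\qquad I=-\partial_\theta U(\theta_0;S_*)=\int_0^\tau\bar u\,G_0S_*\lambda_0\,dt .$$
We call $h$ *orthogonal* if $m$ lies in the linear span of its coordinates. Theorem 3 shows that these are exactly the bases with no first-order bias; Fan et al. (2021) give an analogous balancing condition for means.

The function $m$ is the component of $\eta^0$ that the oracle basis of Lee, Kwon, and Kim (2026) is meant to capture. Under a conditional Cox model, (4) below shows that $m$ is a strictly decreasing function of the linear predictor. In that case $(1,m)$ is itself an oracle prognostic-score basis in their sense.

## 3 The Direction of the Bias

### 3.1 An area formula and concavity of the score

For $t<\tau$, define
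$$a(t)=e^{-\theta}\lambda_1(t)+c_0(t),\qquad b(t)=\lambda_1(t)+c_1(t).$$
Here $b$ is the rate at which trial patients leave the risk set, and $a$ is the rate at which controls would leave if the log-hazard ratio were $\theta$. To include the end of follow-up, set $a(\tau)=b(\tau)=1$, and let $\mu$ be Lebesgue measure on $[0,\tau)$ plus a unit mass at $\tau$.

**Lemma 1.** *For $S,\widetilde S\in\mathcal S$,*
$$U(\theta;S)-U(\theta;\widetilde S)=\int\!\!\int_{\widetilde S(t)}^{S(t)}k_t(v)\,dv\,\mu(dt), \tag{2}$$
*where $k_t(v)=G_0(t)\{b(t)u(1-u)+a(t)u^2\}$ with $u=u_t(v)$.*

The change in the score is therefore a weighted area between the two curves, and their hazards have disappeared. Differentiating gives
$$\partial_vk_t(v)=-\frac{G_0(t)u(1-u)}{v}\,\kappa_t(u),\qquad \kappa_t(u)=b(t)(1-u)+\{2a(t)-b(t)\}u. \tag{3}$$

**Theorem 1.** *Fix $\theta$. The map $S\mapsto U(\theta;S)$ is concave on $\mathcal S$ if and only if $b\le2a$ almost everywhere. In particular, without censoring before $\tau$, it is concave if and only if $e^\theta\le2$.*

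Lemma 1 and Theorem 1 do not need A4; it suffices that $\lambda_1$ is bounded and positive. They also bear on sensitivity analysis. Suppose $c_1\le\lambda_1+2c_0$, and take any convex family of plausible control curves. A member explains away an apparent benefit exactly when $U(0;S)\ge0$, so the search for one is a concave maximization problem.

### 3.2 A tangent inequality beyond the concave range

From now on, $a$, $b$, $k$, and $\kappa$ are evaluated at $\theta_0$ unless stated otherwise, so $a=\lambda_0+c_0$ before $\tau$. Define the linear part of the score and its remainder by
$$\nu(dt)=k_t(S_*(t))\,\mu(dt),\qquad L(S)=\int(S-S_*)\,d\nu,\qquad R(S)=L(S)-U(\theta_0;S).$$
We show in Appendix A.1 that
$$m(x)=L\{S(\cdot\mid x)\},\qquad\text{and hence}\qquad U(\theta_0;S_w)=\mathbb E_0(wm)-R(S_w),\qquad \mathbb E_1m=0. \tag{4}$$
By (2), (3), and Taylor's theorem,
$$R(S)=\tfrac12\int(S-S_*)^2\gamma\,d\mu+O(\|S-S_*\|_\infty^3),\qquad \gamma(t)=\frac{G_0\bar u(1-\bar u)\kappa_t(\bar u)}{S_*}. \tag{5}$$
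The next theorem gives the sign of $R$ globally.

**Theorem 2.** *Assume one of the following conditions.*

- ***B1. Risk-set condition.*** *For almost every $t$, either $\bar u(t)\le1/2$ or $b(t)\le2a(t)$.*
- ***B2. Common censoring.*** *$c_0=c_1$ and $r\le3$.*

*Then $R(S)>0$ for every $S\in\mathcal S$ other than $S_*$.*

*Conversely, suppose that $\lambda_0$ is bounded away from zero and that $\kappa_t(\bar u(t))<0$ on a set of positive Lebesgue measure. Then some model with the same $S_*,S_1,G_0,G_1$ has an orthogonal basis $h$ and a weight $w\in\mathcal W(h)$ with $\theta(S_w)>\theta_0$.*

Condition B1 holds if $r\le2$ and $c_1\le2c_0$. Under the null hypothesis $\bar u=G_1/(G_0+G_1)$, so B1 also holds whenever $G_1\le G_0$. The trial may then be censored arbitrarily faster than the external cohort, in which case the score is not concave.

None of the constants $3$, $1/2$, and $2$ can be increased. Without censoring before $\tau$, $\kappa_t(\bar u)/\lambda_0\to r(3-r)/(1+r)$ as $t\downarrow0$, which is negative for $r>3$. In general, $\kappa_t(\bar u)<0$ exactly when $\bar u>1/2$ and $b/a>2\bar u/(2\bar u-1)$. This can occur with $\bar u$ arbitrarily close to $1/2$, or with $b/a$ arbitrarily close to 2. Both cases arise under the null hypothesis if controls are censored first and trial patients later.

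### 3.3 Bias for an arbitrary calibration basis

**Theorem 3.** *Assume B1 or B2, and let $h$ be a basis.*

*(a) If $h$ is orthogonal, then*
$$\theta(S_w)\le\theta_0\qquad\text{for every }w\in\mathcal W(h),$$
*with equality if and only if $S_w=S_*$ on $[0,\tau]$.*

*(b) If $h$ is not orthogonal, let $f$ be the residual from the $L_2(P_1)$ projection of $m$ on $h$. For small $|\varepsilon|$, the weight $w=q(1+\varepsilon f)$ belongs to $\mathcal W(h)$, and*
$$\theta(S_w)-\theta_0=\varepsilon\,\mathbb E_1(f^2)/I+O(\varepsilon^2).$$

*(c) For any $h$, suppose that $w_\pm=q(1\pm f)$ both belong to $\mathcal W(h)$ and that $S_{w_+}\ne S_*$. Then*
$$\min\{\theta(S_{w_+}),\theta(S_{w_-})\}<\theta_0 .$$
*Such an $f$ exists unless $S(t\mid\cdot)$ lies in the span of $h$ for every $t\le\tau$.*

Part (a) does not require $w$ to be close to $q$, and it covers every basis that contains $m$. Landmark-survival and linear-predictor bases generally do not contain $m$, so parts (b) and (c) apply to them. By (c), a basis can rule out overstating the benefit only by balancing the entire survival curve.

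Under a conditional Cox model whose risk score has infinite support, no finite basis does this. Indeed, a nontrivial combination of $p+1$ distinct exponentials has at most $p$ real zeros, so the functions $S(t\mid\cdot)$ span an infinite-dimensional space. No fixed basis then makes MEC-Cox consistent under every propensity model, even if the outcome law is known and the treatment has no effect.

By (5), the bias in (a) is of second order for small errors in the weights. It is nevertheless unbounded.

**Proposition 1.** *For every $\theta<0$, there is a model with $\theta_0=0$, no censoring before $\tau$, and exponential survival within each level of a three-level covariate, such that $\theta(S_w)=\theta$ for some $w\in\mathcal W\{(1,m)\}$.*

Thus, across models with common censoring, the limiting hazard ratios that orthogonal calibration can assign to an ineffective treatment form exactly the interval $(0,1]$.

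### 3.4 Choices of score that remove or reverse the error

Write $y=G_0S$, and let $z$ and $a$ depend on $\theta$. For $\rho\ge0$, define
$$U_\rho(\theta;S)=\int_0^\tau z\,(y+z)^{\rho-1}(ay+y')\,dt,\qquad U^\circ(\theta;S)=\int_0^\tau\frac{z\,(ay+y')}{G_0S_*+rG_1S_1}\,dt .$$
The score $U_0$ equals (1). At $\theta=0$, $U_\rho$ is the Tarone–Ware (1977) family, and $\rho=1$ gives the statistic of Gehan (1965). The score $U^\circ$ is the Cox score with its denominator fixed at the target value. Let $L_\rho$ be the linear part of $U_\rho(\theta_0;\cdot)$ at $S_*$, and put $m_\rho(x)=L_\rho\{S(\cdot\mid x)\}$.

**Proposition 2.** *Let $w\in\mathcal W(h)$. Neither B1 nor B2 is required.*

*(a) If $m_\rho$ lies in the span of $h$, then $U_\rho(\theta_0;S_w)=0$ when $\rho=1$, and $U_\rho(\theta_0;S_w)\ge0$ when $\rho>1$.*

*(b) If $h$ is orthogonal, then $\theta_0$ is the unique root of $U^\circ(\cdot\,;S_w)$.*

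Part (b) shows that the bias in Theorem 3(a) is due entirely to the presence of the weights in the risk-set denominator.

## 4 Inference for the MEC-Cox Estimator

### 4.1 Linearization with a signed remainder

We use the Kullback–Leibler generator, the default in MEC-Cox. Let $\mathbb P_j$ denote the empirical mean in cohort $j$, and let $\|\cdot\|$ be the $L_2(P_0)$ norm. Split each cohort into a fixed number $K$ of folds whose sizes differ by at most one. In fold $k$, the weight function is
$$\widehat w_k=\widehat d_k\exp(\widehat\psi^\top\widehat h_k),$$
where $\widehat\psi$ solves $\mathbb P_0(\widehat w\widehat h)=\mathbb P_1\widehat h$ and each subject is evaluated with the functions of its own fold. The estimator $\widehat\theta$ uses control weights $(n_1/n_0)\widehat w$ and trial weights 1. Let $\widehat{\rm se}$ be its stacked sandwich standard error, recalled in (14).

- **C1. Cross-fitting.** The baseline weight $\widehat d_k$ and the basis $\widehat h_k$ are fitted outside fold $k$. They are uniformly bounded, and $\widehat d_k$ is uniformly bounded away from zero.
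- **C2. Stability.** $\|\widehat d_k-d\|+\|\widehat h_k-h\|=o_p(1)$ for fixed $d$ and $h$, with $\mathbb E_0(hh^\top)$ nonsingular. Also, $n_1/n_0\to\chi\in(0,\infty)$ as $n=n_0+n_1\to\infty$.

**Theorem 4.** *Assume C1 and C2.*

*(a) There is a unique weight $w\in\mathcal W(h)$ of the form $d\exp(\psi^\top h)$. Moreover, $\widehat\theta\to\theta(S_w)$ in probability and $\widehat{\rm se}=O_p(n^{-1/2})$.*

*(b) Suppose also that $d=q$, that $m=\beta^\top h$, and that*
$$\max_k\|\widehat d_k-q\|\cdot\max_k\|\beta^\top\widehat h_k-m\|=o_p(n^{-1/2}).$$
*Let $w_n$ be the function $\sum_k\widehat w_k$, normalized to have $P_0$-mean one. Then*
$$\{I+o_p(1)\}(\widehat\theta-\theta_0)=\mathbb P_1(\eta^1+m)+\mathbb P_0\{q(\eta^0-m)\}-R(S_{w_n})+o_p(n^{-1/2}). \tag{6}$$
*Furthermore, $n_1\widehat{\rm se}^{\,2}\to V/I^2$ in probability, where*
$$V=\mathbb E_1(\eta^1+m)^2+\chi\,\mathbb E_0\{q^2(\eta^0-m)^2\}.$$

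The product condition is the usual one in double machine learning (Chernozhukov et al., 2018). It does not control $R(S_{w_n})$, which can remain when $m$ is known exactly. Under B1 or B2, this term is nonnegative in every sample.

### 4.2 One-sided error rates

Let $\Phi$ be the standard normal distribution function, and consider the Wald limits $\widehat\theta\pm\Phi^{-1}(1-\alpha)\,\widehat{\rm se}$. Let $\alpha_n^{\rm ben}$ be the probability that the upper limit is below $\theta_0$. Let $\alpha_n^{\rm harm}$ be the probability that the lower limit is above $\theta_0$.

**Corollary 1.** *Assume C1, C2, and either B1 or B2, and let $h$ be orthogonal.*

*(a) If $S_w\neq S_*$ in Theorem 4(a), then $\alpha_n^{\rm ben}\to1$.*

*(b) Under the conditions of Theorem 4(b),*
$$\limsup\alpha_n^{\rm harm}\le\alpha\le\liminf\alpha_n^{\rm ben}.$$

*(c) Let $\widehat h_k=h$ and $\widehat d_k=q(1+s_nf)$, where $f$ is bounded, $\mathbb E_1(fh)=0$, and $\xi(t)=\mathbb E_1\{fS(t\mid X)\}$ is not identically zero. If $s_n\to0$ and $n_1^{1/4}s_n\to s\in[0,\infty]$, then*
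$$\alpha_n^{\rm ben}\to\Phi\Big\{\Phi^{-1}(\alpha)+\frac{s^2}{2\sqrt V}\int\xi^2\gamma\,d\mu\Big\}.$$
*The limit exceeds $\alpha$ if $s>0$, and equals 1 if $s=\infty$.*

Thus a consistent propensity-score estimator, an exact oracle basis, and a consistent variance estimator can together produce a false claim of benefit with probability tending to one.

## 5 Discussion

Calibration on $m$ removes the linear part of the error in the Cox score. What remains is a weighted area of known sign, and it moves the hazard ratio toward benefit. For diagnostics, this suggests comparing the whole weighted predicted survival curve with its target, since (5) converts their difference into an approximate bias $-R/I$.

The results have several limits. The sign is guaranteed only for orthogonal bases; for other bases the first-order term may dominate in either direction. The remainder is quadratic, so it is small under mild misspecification, and we have not measured it in simulations or data. With unequal censoring, B1 has optimal constants, but we do not claim that it is necessary. Proposition 2 is a population statement. Finally, Lemma 1 uses censoring that does not depend on covariates within a cohort, and it does not extend directly to covariate-dependent censoring.

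## Appendix A. Proofs and Technical Details

### A.1 Proofs of Lemma 1 and identity (4)

**Area formula.** Put $y=G_0S$ and $u=z/(y+z)$. We have $G_0S'=y'+c_0y$ and $(1-u)G_1S_1\lambda_1=uye^{-\theta}\lambda_1$. Therefore
$$U(\theta;S)=\int_0^\tau u\,(ay+y')\,dt .$$
More generally, consider $\int_0^\tau J(y,z)(ay+y')\,dt$ for a smooth function $J$, and let $\Gamma(y,z)=\int_0^yJ(s,z)\,ds$. Since $z'=-bz$, we have $Jy'=\frac{d}{dt}\Gamma(y,z)+bz\Gamma_z$. Hence
$$\int_0^\tau J\,(ay+y')\,dt=\Gamma(y(\tau),z(\tau))-\Gamma(1,e^\theta)+\int_0^\tau(ayJ+bz\Gamma_z)\,dt .$$
The right side involves $S$ only through its values. Differentiating in $v=S(t)$ gives (2) with kernel
$$G_0\{a(J+yJ_y)+bzJ_z\}\quad(t<\tau),\qquad G_0J\quad(t=\tau). \tag{7}$$
For $J=z/(y+z)$, we have $J+yJ_y=u^2$ and $zJ_z=u(1-u)$. This proves Lemma 1.

**The function $m$.** Let $y_x=G_0S(\cdot\mid x)$. By A1 and A3, $m(x)=\int_0^\tau\bar u\,(ay_x+y_x')\,dt$. Since $\bar u'=(a-b)\bar u(1-\bar u)$, integration by parts gives
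$$m(x)=\bar u(\tau)y_x(\tau)-\bar u(0)+\int_0^\tau y_x\{a\bar u^2+b\bar u(1-\bar u)\}\,dt=\int S(t\mid x)\,\nu(dt)-\bar u(0).$$
For $y=G_0S_*$ we have $ay+y'=0$, so the same calculation gives $\int S_*\,d\nu=\bar u(0)$. This proves (4). ∎

### A.2 Proof of Theorem 1

If $b\le2a$ almost everywhere, then $k_t$ is nonincreasing by (3), and (2) gives concavity.

Otherwise, there are $\delta>0$ and a set $B\subset[\delta,\tau)$ of positive measure on which $b-2a\ge\delta$. As $v\downarrow0$, $u_t(v)\to1$ uniformly in $t$. Thus, for $S(t)=e^{-Mt}$ with $M$ large, $\partial_vk_t(S(t))>0$ on $B$.

For $\xi\in C_c^\infty(0,\tau)$ and small $|\varepsilon|$, the curve $S+\varepsilon\xi$ lies in $\mathcal S$. The second derivative of $U(\theta;S+\varepsilon\xi)$ at $\varepsilon=0$ is $\int\partial_vk_t(S(t))\,\xi^2\,dt$. This is positive when $\xi$ is close to $1_B$ in $L_2$, so concavity fails. ∎

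### A.3 Proof of Theorem 2

**Notation.** By (2),
$$R(S)=\int\!\!\int_{S_*(t)}^{S(t)}\{k_t(S_*(t))-k_t(v)\}\,dv\,\mu(dt).$$
With $u=u_t(v)$, write $k_t(v)-k_t(S_*(t))=G_0\,j$, where
$$j=(u-\bar u)\,\kappa_t\Big(\frac{u+\bar u}2\Big). \tag{8}$$
For $t>0$, formula (3) shows that $\kappa_t>0$ on $(0,1/2]$, and that $\kappa_t>0$ on $(0,1)$ if $b\le2a$.

Condition B2 with $r\le2$ implies B1, so under B2 we take $2<r\le3$ and write $c=c_0=c_1$. Then $\bar u(t)<r/(1+r)$ for $t>0$. For $0<t<\tau$ and $s<r/(1+r)$,
$$\kappa_t(s)=c+\lambda_0\{r-2(r-1)s\},\qquad r-2(r-1)s>\frac{r(3-r)}{1+r}\ge0. \tag{9}$$
Under either condition, therefore, $\kappa_t>0$ on $(0,\bar u(t)]$ for $\mu$-almost every $t$. In particular, $\gamma>0$ almost everywhere.

**The region above $S_*$.** If $v>S_*(t)$, then $u<\bar u$, and (8) gives $j<0$. The region where $S>S_*$ thus contributes a positive amount to $R(S)$ if it is nonempty.

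**The region below $S_*$.** Here the integrand can change sign. We use the monotonicity of $S$ and integrate along horizontal lines, as in duality arguments for one-dimensional optimal transport. By Fubini's theorem, this region contributes $\int_0^1H(v)\,dv$, where
$$H(v)=\int_{\{t:\,S(t)<v<S_*(t)\}}G_0\,j\,d\mu .$$
When nonempty, the domain of integration is either $(t_1,t_2)$ with $S_*(t_2)=v$, or $(t_1,t_2]$ with $t_2=\tau$. In both cases $t_1<t_2$. Because $S$ and $S_*$ are continuous, it suffices to prove that $H(v)>0$ for every such $v$.

Let $\sigma$ be the logistic function, and define
$$\phi=\operatorname{logit}\bar u,\qquad \Delta=\log(S_*/v),\qquad g=\sigma(\phi+\Delta)-\sigma(\phi)=u-\bar u .$$
Then $\phi'=a-b$, $\Delta'=-\lambda_0$, and $\Delta>0$ on $(t_1,t_2)$. Since $\sigma'=\sigma-\sigma^2$,
$$j=ag+(b-a)\,\partial_\phi g,\qquad H(v)=\int_{t_1}^{t_2}G_0\,j\,dt+G_0(t_2)g(t_2). \tag{10}$$
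The last term is the contribution of the atom at $\tau$, and it is zero when $S_*(t_2)=v$.

**Proof under B1.** Define the Lipschitz function
$$W(t)=G_0(t)\,\big[g-\sigma(\Delta)+\tfrac12\big]_+ .$$
Clearly $0\le W\le G_0g$. As a function of $\phi$, $g$ is strictly unimodal and symmetric about $-\Delta/2$. Hence $W>0$ exactly when $-\Delta<\phi<0$. We claim that
$$G_0\,j+W'>0\quad\text{almost everywhere on }(t_1,t_2). \tag{11}$$

On $\{W=0\}$ we have $W'=0$ almost everywhere, and there are three cases.

- If $\phi\le-\Delta$, then $(u+\bar u)/2<1/2$.
- If $\phi>0$, then $b\le2a$ by B1.
- On $\{\phi=0\}$ we have $\phi'=0$ almost everywhere, so $b=a$.

In each case (8) gives $j>0$.

On $\{W>0\}$, differentiate $W$ and use (10) with $a=c_0+\lambda_0$. The terms containing $b$ cancel, leaving
$$j+\frac{W'}{G_0}=c_0\{\sigma(\Delta)-\tfrac12\}+\lambda_0\{\sigma(\phi+\Delta)^2-\sigma(\phi)+\sigma'(\Delta)\}.$$
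Put $s_1=\phi+\Delta>0$ and $s_2=-\phi>0$. The last expression in braces is $\sigma(s_1)^2-\sigma(-s_2)+\sigma'(s_1+s_2)$. At $s_2=0$ it equals $\sigma(s_1)-\frac12>0$. Since $|\sigma''|\le\sigma'$, its derivative in $s_2$ satisfies
$$\sigma'(s_2)+\sigma''(s_1+s_2)\ge\sigma'(s_2)-\sigma'(s_1+s_2)\ge0 .$$
This proves (11). Integrating (11) gives
$$H(v)>W(t_1)-W(t_2)+G_0(t_2)g(t_2)\ge0 .$$

**Proof under B2.** Let $F(u)=ru-(r-1)u^2$, so that $j=cg+\lambda_0\{F(u)-F(\bar u)\}$. Holding $t_1$ fixed, define, for $t_1<s\le\tau$ and $0<v\le S_*(s)$,
$$Q(s,v)=\int_{t_1}^s\lambda_0\{F(u_t(v))-F(\bar u(t))\}\,dt+u_s(v)-\bar u(s).$$
Substituting $G_0(t)=G_0(t_2)+\int_t^{t_2}cG_0\,ds$ in the $\lambda_0$ term of (10) gives
$$H(v)=\int_{t_1}^{t_2}Q(s,v)\,c(s)G_0(s)\,ds+G_0(t_2)Q(t_2,v).$$
It is enough to show that $Q>0$.

First, $Q$ is nonincreasing in $v$. We have $v\,\partial_vu=-u(1-u)$ and $\partial_tu=-r\lambda_0u(1-u)$, so
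$$v\,\partial_vQ=\frac{F(u_s)-F(u_{t_1})}{r}-u_s(1-u_s).$$
Since $u_s\le u_{t_1}\le1$ and $F$ is concave with $F(1)=1$, we have $F(u_{t_1})\ge\min\{F(u_s),1\}$. Also,
$$F(u)-1=(1-u)\{(r-1)u-1\}\le ru(1-u).$$
Therefore $\partial_vQ\le0$.

It remains to treat $v=S_*(s)$. Put $f=F\circ\sigma$, $M=\int_{t_1}^s\lambda_0\,dt>0$, and $\phi_1=\phi(t_1)\le\log r$. In the variable $x=\int_t^s\lambda_0$, we have $\phi=\phi(s)+(r-1)x$ and $\phi+\Delta=\phi(s)+rx$. Hence
$$Q=\frac1r\int_{\phi(s)}^{\phi_1+M}f-\frac1{r-1}\int_{\phi(s)}^{\phi_1}f=\frac1r\int_0^M\big[f(\phi_1+x)-f\{\phi_1-(r-1)x\}\big]\,dx .$$
Because $r>2$, for $x>0$ we have
$$\sigma(\phi_1+x)+\sigma\{\phi_1-(r-1)x\}\le\sigma(\log r+x)+\sigma(\log r-x)<\frac{2r}{1+r}.$$
The strict inequality holds since $\sigma'(\log r+x)<\sigma'(\log r-x)$. Now $F(u)-F(\tilde u)=(u-\tilde u)\{r-(r-1)(u+\tilde u)\}$, so the inequality in (9) makes the integrand positive. Thus $Q>0$.

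**The converse.** The form $\xi\mapsto\int\gamma\xi^2dt$ is negative definite on a two-dimensional subspace of $L_2(0,\tau)$. By density, it is negative definite on such a subspace of $C_c^\infty(0,\tau)$. Choose a nonzero $\xi_1$ there with $\int\xi_1d\nu=0$, and choose $\xi_2\in C_c^\infty(0,\tau)$ with $\int\xi_2\,d\nu\ne0$.

Let $X$ be uniform on $\{-1,1\}^2$ in both cohorts, and set
$$S(t\mid x)=S_*(t)+\varepsilon\{x_1\xi_1(t)+x_2\xi_2(t)\}.$$
For small $\varepsilon>0$ this satisfies A1. By (4), $m$ is proportional to $x_2$, so $h=(1,x_2)$ is orthogonal. The weight $w=1+x_1/2$ lies in $\mathcal W(h)$, and $S_w=S_*+\varepsilon\xi_1/2$. By (4) and (5),
$$U(\theta_0;S_w)=-\frac{\varepsilon^2}8\int\gamma\xi_1^2\,dt+O(\varepsilon^3)>0$$
for small $\varepsilon$. Hence $\theta(S_w)>\theta_0$. ∎

### A.4 Proof of Theorem 3

(a) Calibration gives $\mathbb E_0(wm)=\mathbb E_1m=0$, so $U(\theta_0;S_w)=-R(S_w)$. Apply Theorem 2 and the strict monotonicity of $U$ in $\theta$.

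(b) The residual $f$ is bounded and $\mathbb E_1(fh)=0$, so $w\in\mathcal W(h)$. By (4) and (5), $U(\theta_0;S_w)=\varepsilon\,\mathbb E_1f^2+O(\varepsilon^2)$. The score is smooth in $(\theta,\varepsilon)$, and the implicit function theorem gives the claim.

(c) The linear terms cancel, so
$$U(\theta_0;S_{w_+})+U(\theta_0;S_{w_-})=-R(S_{w_+})-R(S_{w_-})<0 .$$
At least one of the two scores is negative. If $S(t\mid\cdot)$ is outside the span of $h$ for some $t$, take $f$ to be a small multiple of its $L_2(P_1)$ projection residual. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Fix $\theta<0$. Let $X\in\{1,2,3\}$, with constant hazards $(\ell_1,\ell_2,\ell_3)=(\varepsilon,1,1/\varepsilon)$ under both treatments, and let $\tau=1/\varepsilon$ with $\varepsilon<1$. First take $P_1$ to be the point mass at 2. Then $\bar u=1/2$, $\lambda_0=1$, and
$$m(x)=\tfrac12(1-e^{-\ell_x\tau})(\ell_x^{-1}-1).$$
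Thus $m(1)>0>m(3)$ and $|m(3)|<2\varepsilon\,m(1)$.

Let $P^\dagger$ be the law on $\{1,3\}$ under which $m$ has mean zero, and let $S^\dagger$ be its marginal survival curve. Since $P^\dagger\{1\}<2\varepsilon$, we have $S^\dagger(t)\to0$ for each $t>0$ as $\varepsilon\to0$. For $S=S^\dagger$, the first integral in (1) tends to zero by dominated convergence. The second is at most $-\sigma(\theta-1)\{1-S^\dagger(1)\}$. Hence $U(\theta;S^\dagger)<0$ for some $\varepsilon$, which we now fix.

The quantities $m$, $P^\dagger$, and $U(\theta;S^\dagger)$ are continuous in $P_1$. The inequality therefore persists for some $P_1$ with full support. Take $P_0=P_1$ and $w_s=1-s+s\,dP^\dagger/dP_1$ for $0\le s<1$. Each $w_s$ lies in $\mathcal W\{(1,m)\}$. The continuous function $s\mapsto U(\theta;S_{w_s})$ is positive at 0 and negative near 1, so it has a zero. ∎

**Proposition 2.** (a) Apply (7) with $J=z(y+z)^{\rho-1}$. For $t<\tau$, the derivative of the kernel in $y$ is
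$$(\rho-1)\,G_0z\,(y+z)^{\rho-3}\big[a(\rho y+2z)+b\{y+(\rho-1)z\}\big].$$
At $t=\tau$ it is $(\rho-1)G_0z(y+z)^{\rho-2}$. Thus $U_\rho$ is affine in $S$ for $\rho=1$ and convex for $\rho>1$. The claim follows from $U_\rho(\theta_0;S_*)=0$ and $L_\rho(S_w)=\mathbb E_0(wm_\rho)=\mathbb E_1m_\rho=0$.

(b) The calculation in Appendix A.1 gives $U^\circ(\theta_0;S_w)=L(S_w)=0$. Since $z(ay+y')=G_1S_1(\lambda_1y+e^\theta G_0S')$, the score $U^\circ$ is strictly decreasing in $\theta$. ∎

### A.6 Proof of Theorem 4

Population expectations below treat fitted functions as fixed. Fold proportions equal $1/K+O(1/n)$, so replacing them by $1/K$ has a negligible effect.

**Consistency.** The vector $\widehat\psi$ minimizes the convex function $\mathbb P_0\{\widehat d\exp(\psi^\top\widehat h)\}-\psi^\top\mathbb P_1\widehat h$. Conditioning on the data outside each fold shows that this function converges in probability, for each $\psi$, to
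$$\mathbb E_0\{d\exp(\psi^\top h)-q\,\psi^\top h\}.$$
The limit is strictly convex. It is also coercive, since it is at least a positive multiple of $\mathbb E_0|\psi^\top h|$ minus a constant. Its unique stationary point $\psi$ defines $w$, and convexity gives $\widehat\psi\to\psi$ in probability.

It follows that $\mathbb P_0|\widehat w-w|=o_p(1)$. By the Glivenko–Cantelli theorem, the weighted at-risk and counting averages converge uniformly. The empirical score, divided by $n_1$, and its derivative therefore converge to $U(\theta;S_w)$ and $\partial_\theta U(\theta;S_w)$, locally uniformly in $\theta$. Monotonicity gives $\widehat\theta\to\theta(S_w)$.

For the next three steps, assume the conditions of (b). Write $\widehat m_k=\beta^\top\widehat h_k$, $\varepsilon_n=\max_k\|\widehat d_k-q\|$, and $\zeta_n=\max_k\|\widehat m_k-m\|$.

**Weighted averages.** The gradient of the dual objective at zero is $O_p(\varepsilon_n+n^{-1/2})$, by the conditional Chebyshev inequality. On the unit ball, its Hessian dominates a fixed positive multiple of $\mathbb P_0(\widehat h\widehat h^\top)$. Hence
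$$|\widehat\psi|+\max_k\|\widehat w_k-q\|=O_p(\varepsilon_n+n^{-1/2}).$$

Condition on the data outside fold $k$, and consider the functions
$$(\widehat d_ke^{\psi^\top\widehat h_k}-q)f,\qquad|\psi|\le\delta\le1,\quad f\in\{1,\widehat m_k\}\cup\{\mathcal Y(t),\mathcal N(t):t\le\tau\}.$$
This class has an envelope proportional to $|\widehat d_k-q|+\delta$. It is Lipschitz in $\psi$, and the indicators form Vapnik–Chervonenkis classes. Its uniform entropy integral is therefore bounded independently of $n$, $\delta$, and the training data.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected supremum of an empirical process by a constant times this integral times the $L_2$ norm of the envelope. Here the bound is $O(\|\widehat d_k-q\|+\delta)$. Letting $n\to\infty$ and then $\delta\downarrow0$, we may replace $\widehat w_k$ by $q$ in centered fold averages, with uniform error $o_p(n^{-1/2})$.

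Let $\bar w=K^{-1}\sum_k\widehat w_k$. Taking $f=1$ and using $\mathbb P_0\widehat w=1$ gives $\mathbb E_0\bar w=1-(\mathbb P_0-\mathbb E_0)q+o_p(n^{-1/2})$. Consequently, uniformly over $f=\mathcal Y(t)$ and $f=\mathcal N(t)$,
$$\mathbb P_0(\widehat wf)=\mathbb E_0(w_nf)+\mathbb P_0\big[q\{f-\mathbb E_0(qf)\}\big]+o_p(n^{-1/2}). \tag{12}$$

**The calibration equation.** Expand both sides of $\mathbb P_0(\widehat w\widehat m)=\mathbb P_1\widehat m$ in the same way. The conditional Chebyshev inequality allows $\widehat m_k$ to be replaced by $m$ in centered averages. Since $\mathbb E_1m=0$, we obtain
$$K^{-1}\sum_k\mathbb E_0\{(\widehat w_k-q)\widehat m_k\}=\mathbb P_1m-\mathbb P_0(qm)+o_p(n^{-1/2}).$$
By Cauchy–Schwarz, the left side is $\mathbb E_0(\bar wm)+O_p\{(\varepsilon_n+n^{-1/2})\zeta_n\}$. Normalizing $\bar w$ and applying (4) gives
$$U(\theta_0;S_{w_n})=\mathbb P_1m-\mathbb P_0(qm)-R(S_{w_n})+o_p(n^{-1/2}). \tag{13}$$

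**Linearization of the Cox score.** Let $\widehat y_j$ and $\widehat N_j$ be the at-risk and counting averages in cohort $j$, with controls weighted by $\widehat w$. Let $y_j$ and $N_j$ be their population versions under $w_n$. Put $N=N_0+N_1$ and $u_n=ry_1/(y_0+ry_1)$, and define $\widehat N$ and $\widehat u$ likewise. The normalized empirical score $\widehat U$ satisfies
$$\widehat U(\theta_0)-U(\theta_0;S_{w_n})=(\widehat N_1-N_1)(\tau)-\int(\widehat u-u_n)\,d\widehat N-\int u_n\,d(\widehat N-N).$$
By (12) and Donsker's theorem, $\sqrt n(\widehat y_j-y_j)$ and $\sqrt n(\widehat N_j-N_j)$ converge weakly to processes with continuous paths. With $D=G_0S_*+rG_1S_1$, we have, uniformly in $t$,
$$\widehat u-u_n=\{r(1-\bar u)(\widehat y_1-y_1)-\bar u(\widehat y_0-y_0)\}/D+o_p(n^{-1/2}).$$

We use the following fact. If $g_n$ converges weakly in the uniform norm to a continuous process, and $B_n$ has total variation $O_p(1)$ and uniform norm $o_p(1)$, then $\int g_n\,dB_n=o_p(1)$. To prove it, approximate $g_n$ by a step function on a fine fixed grid.

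This fact allows $d\widehat N$ to be replaced by its limit $D\lambda_0\,dt$ in the first integral. After integration by parts, it allows $u_n$ to be replaced by $\bar u$ in the second. Using (12) and $\mathbb E_0(q\eta^0)=\mathbb E_1\eta^1=0$, we get
$$\widehat U(\theta_0)-U(\theta_0;S_{w_n})=\mathbb P_1\eta^1+\mathbb P_0(q\eta^0)+o_p(n^{-1/2}).$$
Add (13) and apply the mean value theorem to $\widehat U(\widehat\theta)=0$. This proves (6).

**The sandwich variance.** Let $\widehat\eta^j$ be the empirical Lin–Wei contribution at $\widehat\theta$, with the subject's own weight factored out, and let $\widehat I=-\widehat U'(\widehat\theta)$. The derivative of the unnormalized score in a control's weight is $\widehat\eta^0$. For the Kullback–Leibler generator, the variance estimator of Lee, Kwon, and Kim (2026, Section 4) is therefore
$$n_1\widehat{\rm se}^{\,2}=\widehat I^{-2}\Big[\mathbb P_1(\widehat\eta^1+\widehat\beta^\top\widehat h)^2+\frac{n_1}{n_0}\mathbb P_0\{\widehat w^2(\widehat\eta^0-\widehat\beta^\top\widehat h)^2\}\Big], \tag{14}$$
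where $\widehat\beta=\{\mathbb P_0(\widehat w\widehat h\widehat h^\top)\}^{-1}\mathbb P_0(\widehat w\widehat h\widehat\eta^0)$. Under C1 and C2, every factor on the right is $O_p(1)$, which completes (a).

Under the conditions of (b), uniform convergence and bounded variation of the at-risk and counting averages give $\max_i|\widehat\eta^j_i-\eta^j_i|=o_p(1)$. Hence
$$\widehat\beta\to\{\mathbb E_0(qhh^\top)\}^{-1}\mathbb E_0(qhm)=\beta,$$
and (14) converges to $V/I^2$ in probability. ∎

### A.7 Proof of Corollary 1

Part (a) follows from Theorems 3(a) and 4(a). For (b), note that $V>0$, because $\eta^0$ is not a function of $X$. Theorem 4(b) gives
$$(\widehat\theta-\theta_0)/\widehat{\rm se}=\{1+o_p(1)\}\big\{Z_n-\sqrt{n_1/V}\,R(S_{w_n})\big\},$$
where $Z_n$ is asymptotically standard normal. Since $R\ge0$, part (b) follows.

In (c), the baseline weight satisfies the population constraint, so $\widehat\psi=O_p(n^{-1/2})$. Thus $S_{w_n}=S_*+s_n\xi+O_p(n^{-1/2})$ uniformly in $t$. By (5),
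$$\sqrt{n_1}\,R(S_{w_n})\to\frac{s^2}2\int\xi^2\gamma\,d\mu$$
in probability. The integral is positive because $\xi$ is continuous and $\gamma>0$ almost everywhere. ∎
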